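\documentclass[12pt, a4paper]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{A short convergence proof for a nonconvex bundle method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dao, Gwinner, Noll and Ovcharova proposed a bundle method with downshifted
tangents for linearly constrained programs whose criterion is lower-$C^1$ or
upper-$C^1$ at each point. Their main theorem says that the serious iterates
accumulate only at KKT-points. We give a short, self-contained proof. Near a
non-critical point all working models predict descent at one and the same
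feasible point. This bounds the proximity parameter, so that each serious step
taken there lowers the criterion by a fixed amount. Like the original
argument, ours needs the working models to lie below an upper envelope. We
make this tacit requirement explicit, in a weaker form, and show by an example
that it cannot be omitted.
\end{abstract}

\maketitle

\section{Introduction}
We study a bundle method for the program
\begin{equation}
\label{program}
\begin{array}{ll}
\mbox{minimize} & f(x) \\
\mbox{subject to}& Ax \leq b
\end{array}
\end{equation}
with a locally Lipschitz criterion $f:\mathbb R^n\to\mathbb R$. In contact
mechanics, friction laws give rise to lower-$C^1$ criteria and delamination
laws to upper-$C^1$ criteria. Dao, Gwinner, Noll and Ovcharova \cite{dgno}
designed one algorithm for both classes. According to their Theorem 1, its
serious iterates accumulate only at KKT-points of (\ref{program}). Our purpose
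is to prove this directly, from elementary convexity and the basic properties
of the Clarke subdifferential.

The algorithm combines downshifted tangents, for which see Mifflin
\cite{mifflin}, with the aggregation of Kiwiel \cite{kiwiel} and the proximity
control of Noll, Prot and Rondepierre \cite{npr}. The proof in \cite{dgno}
verifies three oracle axioms and leaves the convergence analysis to Noll
\cite{noll}. That analysis turns the oracle into a strict model, treats the
inner loop separately for bounded and unbounded proximity parameters, and then
distinguishes several kinds of subsequences of the outer loop in order to find
aggregate subgradients tending to zero. Related results are in Gabarrou,
Alazard and Noll \cite{gan} and Dao \cite{dao} for nonlinear constraints, and
in \cite{anr,noll-tr} for trust regions.

We argue in the opposite direction, starting from a point $x^*$ which is
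{\em not} critical. The key observation, Lemma \ref{descent}, is that all
working models built near $x^*$ have a common point of descent. Two estimates
then show that the proximity parameter is bounded above near $x^*$, and that
the predicted progress is bounded away from zero. This one statement settles
both loops. The case of an unbounded proximity parameter never arises, and no
limit of aggregate subgradients or of multipliers has to be identified.

The tools are known, and our contribution is the way they are combined. Lemma
\ref{taylor} is due to Spingarn \cite{spingarn}. Descent directions common to
all nearby subgradients go back to Goldstein \cite{goldstein}. Testing the
tangent program along a segment is standard for convex bundle methods, where
the segment leads to a minimizer; see Ruszczy\'nski \cite[Chapter 7]{rusz} and
D\'iaz and Grimmer \cite{dg}. The comparison of the two test quotients comes
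from \cite{npr,noll}, the treatment of null steps at a fixed proximity
parameter from \cite{kiwiel}, and the principle of locally uniform descent
from Polak \cite{polak}. Local bounds on a regularization parameter are also
used for proximal gradient and quasi-Newton methods, see \cite{ddk} and its
references.

One point about the statement needs care. The theory invoked in \cite{dgno}
concerns working models lying below the upper envelope of the cutting planes
drawn within a fixed distance $M$ of the serious iterate. This envelope is
introduced in \cite[Section 5]{dgno}, but the requirement is not written into
the theorem. Without any such requirement the assertion is false, even for a
smooth function of one variable (Example \ref{far}). We therefore state it
explicitly, in the weaker form (\ref{E}) below.

Section \ref{C1} contains the one property of lower- and upper-$C^1$ functions
that we need. Section \ref{elements} recalls the algorithm, and section
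\ref{envelope} constructs the common point of descent. The theorem is proved
in section \ref{main}. Section \ref{practical}, which the proof does not use,
examines rule (\ref{E}) and the recycling of planes.

\section{Lower- and upper-$C^1$ functions}
\label{C1}
We write $\partial f$ for the Clarke subdifferential and use the following
facts \cite[Chapter 2]{clarke}. The set $\partial f(x)$ is the convex hull of
all limits of gradients $\nabla f(x_i)$ at points of differentiability
$x_i\to x$. It is nonempty and compact, $\partial(-f)=-\partial f$, and
$\partial f$ is locally bounded and upper semicontinuous.

The function $f$ is {\em lower-$C^1$} at $x^*$ if near $x^*$ it has the form
$f(x)=\max_{s\in K}F(x,s)$, with $K$ compact and $F$, $\nabla_xF$ jointly
continuous. It is {\em upper-$C^1$} at $x^*$ if $-f$ has this form.

\begin{lemma}[Compare \cite{spingarn}]
\label{taylor}
Let $f$ be lower- or upper-$C^1$ at $x^*$ and let $\epsilon>0$. For all $x,y$
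in some neighborhood of $x^*$, the estimate
\[
f(y)\leq f(x)+g^\top(y-x)+\epsilon\|y-x\|
\]
holds for every $g\in\partial f(y)$ in the lower-$C^1$ case, and for every
$g\in\partial f(x)$ in the upper-$C^1$ case.
\end{lemma}

\begin{proof}
Let $f=\max_{s\in K}F(\cdot,s)$ near $x^*$. Since $K$ is compact, there is an
open ball $B$ around $x^*$ on which every $\nabla_xF(\cdot,s)$ varies by at
most $\epsilon$. Let $x,y\in B$, suppose $f$ is differentiable at $y$, and let
$s$ attain the maximum at $y$. Then $f-F(\cdot,s)$ is minimal at $y$, so
$\nabla f(y)=\nabla_xF(y,s)$, and the mean value theorem gives
\[
f(x)\geq F(x,s)\geq f(y)+\nabla f(y)^\top(x-y)-\epsilon\|x-y\|.
\]
Limits and convex combinations extend this to all $y\in B$ and
$g\in\partial f(y)$. In the upper-$C^1$ case apply the result to $-f$ and
exchange $x$ and $y$.
\end{proof}

\section{Elements of the algorithm}
\label{elements}
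Let $C=\{x:Ax\leq b\}$. A point $x\in C$ is a KKT-point if
$0\in\partial f(x)+N_C(x)$, where
$N_C(x)=\{A^\top\eta:\eta\geq0,\ \eta^\top(Ax-b)=0\}$ is the normal cone.

\subsection{Working model}
A {\em plane} at the serious iterate $x\in C$ is an affine function
$a+g^\top(\cdot-x)$ with $a\leq f(x)$. It is an {\em exactness plane} if
$a=f(x)$ and $g\in\partial f(x)$. It is a {\em downshifted tangent} drawn at
$u$ if
\begin{equation}
\label{down}
g\in\partial f(u),\qquad
a=\min\{f(u)+g^\top(x-u),\ f(x)-c\|u-x\|^2\},
\end{equation}
where $c>0$ is fixed. A {\em working model} $\phi_k(\cdot,x)$ is the maximum
of finitely many planes, at least one of which is an exactness plane. Given a
symmetric matrix $Q$ and a proximity parameter $\tau_k>0$, put
\begin{align*}
\Phi_k(y,x)&=\phi_k(y,x)+\tfrac12(y-x)^\top Q(y-x),\\
\Psi_k(y,x)&=\Phi_k(y,x)+\tfrac{\tau_k}{2}\|y-x\|^2.
\end{align*}
The algorithm keeps the smallest eigenvalue $\mu_k$ of $Q+\tau_kI$ positive.

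\subsection{Tangent program and aggregation}
The {\em tangent program} is to minimize $\Psi_k(\cdot,x)$ over $C$. We denote
its solution by $y^k$, its value by $v_k$, and the {\em predicted progress} by
$\delta_k=f(x)-\Phi_k(y^k,x)$. Since $x$ is feasible,
\begin{equation}
\label{value}
\delta_k\geq f(x)-v_k\geq0.
\end{equation}
An exactness plane with slope $g_0$ gives
$v_k\geq f(x)-\|g_0\|\|y^k-x\|+\frac{\mu_k}{2}\|y^k-x\|^2$, whence
\begin{equation}
\label{step}
\|y^k-x\|\leq 2\|g_0\|/\mu_k.
\end{equation}

By the optimality condition, some convex combination of the planes active at
$y^k$ can replace $\phi_k(\cdot,x)$ in the tangent program without changing
its solution or its value. This is the {\em aggregate plane}. The objective so
obtained is strongly convex with modulus $\mu_k$. If the next working model
contains the aggregate plane and $\tau_{k+1}\geq\tau_k$, this objective lies
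below $\Psi_{k+1}(\cdot,x)$, and therefore
\begin{equation}
\label{aggregate}
v_{k+1}\geq v_k+\tfrac{\mu_k}{2}\|y^{k+1}-y^k\|^2.
\end{equation}

\subsection{Statement of the algorithm}
The parameters are $0<\gamma<\Gamma<1$, $\gamma<\widetilde\gamma<1$ and
$0<q<T$. All matrices $Q_j$ are symmetric with $-qI\preceq Q_j\preceq qI$.

\begin{algo}[See \cite{dgno}]
\label{algo1}
Choose $x^1\in C$, $Q_1$ and $\tau_1^\sharp>0$ with
$Q_1+\tau_1^\sharp I\succ0$. For $j=1,2,\dots$ proceed as follows.
\begin{enumerate}
\item[1.] Stop if $x^j$ is a KKT-point. Otherwise let $x=x^j$, $Q=Q_j$, $k=1$,
$\tau_1=\tau_j^\sharp$, and choose a working model $\phi_1(\cdot,x)$.
\item[2.] Solve the tangent program. If
$\rho_k:=(f(x)-f(y^k))/\delta_k\geq\gamma$, let $x^{j+1}=y^k$ (serious step)
and go to 5.
\item[3.] Otherwise (null step) form a working model $\phi_{k+1}(\cdot,x)$
whose planes include an exactness plane, a downshifted tangent drawn at $y^k$,
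and the aggregate plane.
\item[4.] Let $\widetilde\rho_k:=(f(x)-\Phi_{k+1}(y^k,x))/\delta_k$. Take
$\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\geq\widetilde\gamma$, and
$\tau_{k+1}=\tau_k$ if not. Increase $k$ and return to 2.
\item[5.] Choose $Q_{j+1}$. Take $\tau_{j+1}^\sharp=\tau_k/2$ if
$\rho_k\geq\Gamma$, and $\tau_{j+1}^\sharp=\tau_k$ if not. Raise this value if
needed so that $Q_{j+1}+\tau_{j+1}^\sharp I\succ0$, and then cap it at $T$.
\end{enumerate}
\end{algo}

Steps 2--4 form the inner loop. The quotients are defined, since estimate
(\ref{progress}) below, applied with $x^*=x$, gives $\delta_k>0$. In
\cite{dgno} the exactness plane of step 3 is one with the largest value at
$y^k$. We allow this choice and any other, as is done in \cite{anr} for trust
regions and upper-$C^1$ criteria.

\section{The upper envelope}
\label{envelope}
The upper envelope $\phi^\uparrow(\cdot,x)$ of \cite[Section 5]{dgno} is a
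supremum of exactness planes and of downshifted tangents drawn at points $u$
with $\|u-x\|\leq M$. Instead of $\phi_k\leq\phi^\uparrow$ we only ask for a
constant $L>0$ such that all working models of the run satisfy, for all $y$,
\begin{equation}
\label{E}\tag{E}
\phi_k(y,x)\leq f(x)+\sup\left\{g^\top(y-x)-c\|u-x\|^2:
u\in\mathbb R^n,\ g\in\partial f(u),\ \|g\|\leq L\right\}.
\end{equation}
By (\ref{down}), the right hand side majorizes all exactness planes and
downshifted tangents with $\|g\|\leq L$, and hence their convex combinations.
When the serious iterates stay in a bounded set, $\phi_k\leq\phi^\uparrow$
therefore implies (\ref{E}), with $L$ a bound for $\partial f$ within distance
$M$ of that set.

Rule (\ref{E}) gives $\phi_k(y,x)\leq f(x)+L\|y-x\|$ for all $y$, so every
plane in use has a slope of norm at most $L$. Its only other use is the
following.

\begin{lemma}[Common point of descent]
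\label{descent}
Assume {\rm(\ref{E})}, and suppose $x^*\in C$ is not a KKT-point. There exist
$z\in C$, $\sigma\in(0,q]$ and a neighborhood $U\subset B(z,1)$ of $x^*$ such
that
\[
\phi_k(z,x)\leq f(x)-\sigma
\]
for every working model at every serious iterate $x\in U$.
\end{lemma}

\begin{proof}
Separating the closed convex set $\partial f(x^*)+N_C(x^*)$ from the origin,
we find $d$ with $(g+\nu)^\top d<-1$ for all $g\in\partial f(x^*)$ and
$\nu\in N_C(x^*)$. As $N_C(x^*)$ is a cone, $\nu^\top d\leq0$ for all its
elements, among them the active rows of $A$. Hence $x^*+td\in C$ for small
$t>0$. By upper semicontinuity there is $r>0$ such that $g^\top d\leq-1$
whenever $g\in\partial f(u)$ and $\|u-x^*\|\leq2r$. Fix $t\in(0,2q]$ so small
that
\[
z:=x^*+td\in C,\qquad \|z-x^*\|<1,\qquad t(L\|d\|+1)\leq cr^2.
\]
Let $\|x-x^*\|\leq r$. Every pair $(u,g)$ in (\ref{E}) satisfies
\[
g^\top(z-x^*)-c\|u-x\|^2\leq-t,
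\]
by the choice of $r$ if $\|u-x\|\leq r$, and by the choice of $t$ otherwise.
Thus $\phi_k(z,x)\leq f(x)-t+L\|x-x^*\|$. Take $\sigma=t/2$ and let $U$ be a
sufficiently small ball around $x^*$.
\end{proof}

\section{Main convergence result}
\label{main}

\begin{theorem}[Compare {\cite[Theorem 1]{dgno}}]
\label{theorem1}
Let the locally Lipschitz function $f$ be lower-$C^1$ or upper-$C^1$ at each
point, where the type may depend on the point. Let $x^1\in C$ have a bounded
level set $\{x\in C:f(x)\leq f(x^1)\}$. Run Algorithm {\rm\ref{algo1}} with
working models below the upper envelope $\phi^\uparrow$ or, more generally,
satisfying {\rm(\ref{E})}. Then all inner loops are finite, and either the
algorithm stops at a KKT-point of {\rm(\ref{program})}, or it generates an
infinite sequence $x^j$ all of whose accumulation points are KKT-points.
\end{theorem}

\begin{proof}
Fix any $x^*\in C$ which is not a KKT-point. In parts 1) and 2) we find a
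neighborhood $V$ of $x^*$ and constants $\bar\tau,\bar\delta>0$ such that
\begin{equation}
\label{claim}
\tau_k\leq\bar\tau\quad\mbox{and}\quad\delta_k\geq\bar\delta
\quad\mbox{throughout every inner loop with }x\in V.
\end{equation}
Parts 3) and 4) deduce the theorem.

1) {\em Predicted progress.} Take $z,\sigma,U$ from Lemma \ref{descent}, and
let $x\in U$ be a serious iterate. With $\theta=\sigma/(q+\tau_k)\in(0,1)$,
the point $x+\theta(z-x)$ is feasible for the tangent program. Convexity of
$\phi_k(\cdot,x)$ and $\|z-x\|\leq1$ give
$v_k\leq f(x)-\theta\sigma+\frac12(q+\tau_k)\theta^2$. By (\ref{value}),
\begin{equation}
\label{progress}
\delta_k\geq\frac{\sigma^2}{2(q+\tau_k)}.
\end{equation}
If $\tau_k\geq2q$, then $\mu_k\geq\tau_k-q\geq(q+\tau_k)/3$. In that case
(\ref{step}) and (\ref{progress}) yield
\begin{equation}
\label{short}
\|y^k-x\|\leq\frac{6L}{q+\tau_k}\leq\kappa\,\delta_k,
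\qquad\mbox{where }\kappa=\frac{12L}{\sigma^2}.
\end{equation}

2) {\em A large proximity parameter is never doubled.} Put
$\epsilon=(\widetilde\gamma-\gamma)/(2\kappa)$. Choose $r>0$ so small that the
estimate of Lemma \ref{taylor} holds on $B(x^*,2r)$, that
$V:=B(x^*,r)\subset U$, and that $(c+q/2)r\leq\epsilon$. Let
\[
\widehat\tau=\max\{2q,\ 6L/r,\ T,\ \tau_1^\sharp\}.
\]
Consider a null step $y^k$ at $x\in V$ with $\tau_k\geq\widehat\tau$. Its
length $s=\|y^k-x\|$ is at most $r$ by (\ref{short}). The new working model
contains an exactness plane and a downshifted tangent, whose values at $y^k$
are
\[
f(x)+g_0^\top(y^k-x)\qquad\mbox{and}\qquad
\min\{f(y^k),\ f(x)+g^\top(y^k-x)-cs^2\},
\]
with $g_0\in\partial f(x)$ and $g\in\partial f(y^k)$. By Lemma \ref{taylor},
one of these values is at least $f(y^k)-\epsilon s-cs^2$, namely the first if
$f$ is upper-$C^1$ at $x^*$, and the second if $f$ is lower-$C^1$ at $x^*$.
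Using (\ref{short}) again,
\[
\widetilde\rho_k-\rho_k=\frac{f(y^k)-\Phi_{k+1}(y^k,x)}{\delta_k}
\leq\frac{\epsilon s+(c+q/2)s^2}{\delta_k}
\leq2\epsilon\kappa=\widetilde\gamma-\gamma.
\]
Since $\rho_k<\gamma$, we get $\widetilde\rho_k<\widetilde\gamma$, and $\tau_k$
is not doubled. Every inner loop starts with $\tau_1\leq\widehat\tau$, so
$\tau_k\leq\bar\tau:=2\widehat\tau$ throughout. Now (\ref{progress}) gives
(\ref{claim}) with $\bar\delta=\sigma^2/(2(q+\bar\tau))$.

3) {\em The outer loop.} Suppose $x^*$ is an accumulation point of an infinite
sequence $x^j$. The values $f(x^j)$ decrease, so they converge to $f(x^*)$.
But (\ref{claim}) and the acceptance test give
$f(x^j)-f(x^{j+1})\geq\gamma\bar\delta$ for the infinitely many $j$ with
$x^j\in V$, a contradiction. As $C$ is closed, all accumulation points are
therefore KKT-points.

4) {\em The inner loop.} Suppose the inner loop at some $x$ is infinite. By
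step 1, $x$ is not a KKT-point, so (\ref{claim}) applies with $x^*=x$. Hence,
for all large $k$, $\tau_k$ is constant and
$\widetilde\rho_k<\widetilde\gamma$. Since $v_k\leq f(x)$, estimate
(\ref{aggregate}) shows that $v_{k+1}-v_k\to0$ and $y^{k+1}-y^k\to0$. By
(\ref{step}) the $y^k$ stay in a ball. On this ball the $\Psi_k(\cdot,x)$ have
a common Lipschitz constant $\Lambda$, because the slopes of the planes and
the $\tau_k$ are bounded. For large $k$ we obtain
\[
(1-\widetilde\gamma)\bar\delta\leq(1-\widetilde\rho_k)\delta_k
=\Psi_{k+1}(y^k,x)-v_k
\leq v_{k+1}-v_k+\Lambda\|y^{k+1}-y^k\|.
\]
The right hand side tends to $0$, a contradiction.
\end{proof}

\begin{remark}
Parts 1)--3) use the lower- or upper-$C^1$ property only at $x^*$. Boundedness
of the level set serves only to pass from $\phi^\uparrow$ to (\ref{E}) and to
guarantee that accumulation points exist.
\end{remark}

\section{Practical aspects of the envelope rule}
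\label{practical}

\subsection{Distant null steps}
Suppose each inner loop uses only exactness planes, downshifted tangents at
its own null steps, and aggregates of these. Then (\ref{E}) holds as soon as
the computed subgradients are bounded. This is automatic if $f$ is globally
Lipschitz or $C$ is bounded. By (\ref{step}) and boundedness of the level set,
it also holds if $Q_j+\tau_j^\sharp I\succeq\mu I$ for a fixed $\mu>0$. With
no condition at all, convergence to a KKT-point can fail.

\begin{example}
\label{far}
Let $C=\mathbb R$ and $K_j=8^j/4-1$ for $j\geq1$. Take a coercive $C^\infty$
function with
\[
f(y)=-y\ \mbox{ on }[-1,1],\qquad f(y)=K_jy\ \mbox{ on }[2^j,2^j+1].
\]
Let $c=1/8$, $Q_j=0$, $T\geq1$, $x^1=0$ and $\tau_1^\sharp=1/2$, and start each
inner loop with the exactness plane alone. We show by induction that
$x^j=\frac12-2^{-j}$ and $\tau_j^\sharp=2^{-j}$.

The first trial point is $y^1=x^j+2^j$. It is a null step, since
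$f(y^1)>0\geq f(x^j)$. By (\ref{down}) the next working model is
\[
\phi_2(y,x^j)=f(x^j)+\max\{-(y-x^j),\ K_j(y-x^j)-4^j/8\}.
\]
Its value at $y^1$ exceeds $f(x^j)$, so $\widetilde\rho_1<0$ and
$\tau_2=2^{-j}$. The second trial point is the kink $y^2=x^j+2^{-j-1}$,
because $-\tau_2(y^2-x^j)\in[-1,K_j]$. It is accepted with $\rho_2=1$, and the
proximity parameter is halved. This completes the induction. Thus
$x^j\to\frac12$, although $f'(\frac12)=-1$. The run respects Algorithm 1 and
rules $(R_1)$--$(R_5)$ of \cite{dgno}, but no radius $M$ accommodates its null
steps.
\hfill$\square$
\end{example}

\subsection{Recycled planes}
An old tangent with $\|g\|\leq L$ may be reused at any later serious iterate
without violating (\ref{E}), provided it is downshifted afresh by
(\ref{down}). A different device is suggested in \cite[Section 7.2]{dgno}. A
plane $m^-$ at the previous serious iterate $x^-$ is {\em recycled} into the
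plane
\begin{equation}
\label{recycle}
m=m^--\left[m^-(x)-f(x)+c\|x-x^-\|^2\right]_+
\end{equation}
at $x$. Such planes need not lie below the envelope, but our proof extends to
them if recycling is not repeated indefinitely. Say that a plane has
{\em age} $0$ if it lies below the right hand side of (\ref{E}). It has age at
most $N+1$ if it is a convex combination of planes of age at most $N$ and of
planes recycled from planes of age at most $N$.

\begin{corollary}
\label{age}
Theorem {\rm\ref{theorem1}} remains true if, instead of {\rm(\ref{E})}, all
planes in use have age at most $N$ for some fixed $N$.
\end{corollary}

\begin{proof}
The slopes are still bounded by $L$, so it suffices to extend Lemma
\ref{descent} by induction on $N$. Let $z,\sigma,U$ serve for planes of age at
most $N$. Choose $r>0$ such that $B(x^*,2r)\subset U$ and $f$ varies by at
most $\sigma/2$ on this ball. Let $m$ be a plane at $x\in B(x^*,r)$ which has
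age at most $N$ or is recycled from such a plane. Recycling only lowers a
plane. Hence $m(z)\leq f(x)-\sigma/2$, unless $m$ is recycled and
$\|x-x^-\|>r$, in which case $m(x)\leq f(x)-cr^2$. Fix $\theta\in(0,1)$ with
$\theta(L+\sigma/2)\leq cr^2$. In both cases
$m(x+\theta(z-x))\leq f(x)-\theta\sigma/2$. The point
$z'=x^*+\theta(z-x^*)\in C$ therefore satisfies
\[
m(z')\leq f(x)-\theta\sigma/2+L\|x-x^*\|.
\]
Convex combinations inherit this bound, so $z'$, $\theta\sigma/4$ and a
smaller neighborhood serve for age at most $N+1$.
\end{proof}

\begin{example}
The bound on the age cannot be dropped. In Example \ref{far} the first inner
loop ends at $x^2=1/4$ with a plane of slope $1$ which agrees with $f$ at
$x^2$. Recycle this plane by (\ref{recycle}) at every serious step, and put
$s_j=x^{j+1}-x^j$. At $x^{j+1}$ the recycled plane lies $s_j^2/8$ below $f$.
The first trial point is then the kink of the working model, at distance
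$s_{j+1}=s_j^2/16$. It is accepted with $\rho_1=1$, and the plane again agrees
with $f$ there. Since $s_1=1/4$, the iterates converge to a point of
$(0,\frac12)$, where $f'=-1$.
\hfill$\square$
\end{example}

A variant in \cite[Section 7.2]{dgno} discards some recycled planes, including
the one in this example. Corollary \ref{age} covers that variant when the age
is bounded. We make no claim about it otherwise.

\section*{Conclusion}
The convergence theorem of \cite{dgno} follows from one local fact: near a
non-critical point the progress predicted by the working models is bounded
away from zero. The downshift supplies a common point of descent, and the
lower- or upper-$C^1$ property stops the growth of the proximity parameter.
The two types of nonsmoothness differ only in which of two planes is used in
part 2) of the proof.

\end{document}
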